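\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{protocol}{Protocol}

\title{Classifying the finite-size effect of adaptive quantum estimation\\ in full-rank models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the Cram\'er--Rao type bound $V/n$ for a real function of a quantum state can be approached when $n$ copies are measured adaptively, one at a time.
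The function and the model are real-analytic, and the states have full rank and fixed dimension.
The mean square error is averaged over a smooth prior near any point of an open dense set.
We show that the minimum error exceeds the bound by $\delta_n/n^2$, where $\delta_n$ is either bounded or has exactly one of the orders
\[
n^{2/3},\quad n^{1/2},\quad n^{1/3},\quad n^{1/4},\quad n^{1/5},\quad\ldots,\quad \log n .
\]
Every order occurs, and derivatives of the state and of the optimal observable decide which one applies.
Relative entropy under the full model has the worst order.
For one parameter and a non-degenerate optimal observable, we find the coefficient of $\log n$.
In all these models, two qubits of quantum memory give $\delta_n=O(\sqrt n)$, and a collective measurement gives $\delta_n=O(1)$.
\end{abstract}

\section{Introduction}
Estimating one real number attached to an unknown quantum state is a basic task in quantum information.
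The number may be a phase, an expectation value, or the relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ to a known state $\sigma$.
With $n$ copies, the optimal mean square error (MSE) is $V/n+o(1/n)$, where $V$ is the Cram\'er--Rao type bound.
This value is attained by measuring the copies one at a time and adapting each measurement to the earlier outcomes \cite{Nag,HM,BG,Fuj}, also in the presence of nuisance parameters \cite{SYH}.
For this reason, collective measurements are usually considered unnecessary for a scalar quantity.

This first-order theory does not control the term $o(1/n)$.
The paper \cite{Hay} raised this issue for relative entropy.
It pointed out that the term is hard to evaluate for the known adaptive methods.
It then turned to a collective measurement based on Schur transform, and bounded the term by $O(n^{-3/2}\log n)$ in fixed dimension.
This leaves the question of how large the finite-size effect of the \emph{best} adaptive method is, for relative entropy and for other quantities.

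We write the MSE as $V/n+\delta_n/n^2$.
Then $\delta_n/V$ is the number of wasted copies, called the deficiency \cite{HL}.
In regular classical models, it is bounded and is related to the curvature of the model \cite{Efr}.
In the quantum case, the paper \cite{NF} studied the special models whose bound is attained without any remainder.
The paper \cite{Bag} expanded the error of a two-step estimator of qubit purity, and optimizing the allocation of copies in that expansion gives $\delta_n=O(n^{2/3})$.
The paper \cite{Ning} calculated the exact risk of a two-step estimator in a scalar qubit model, and the paper \cite{Du} studied finite-size corrections for moment estimators.
The paper \cite{DWC} showed that a collective measurement gives $\delta_n=O(1)$ for polynomial functions under the full model.
These works treat particular models or particular estimators.
To our knowledge, the optimal order of $\delta_n$ over all adaptive estimators has not been determined for general models, even with one parameter.

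In this paper, we determine this order near generic points of all real-analytic full-rank models, with the MSE averaged over a smooth prior.
As the first step, we derive an identity that splits $\delta_n$ into two non-negative costs and a constant.
One cost is the Fisher information lost by the measurements.
The other is the error made in guessing the sum of the ideal outcome values, which depend on the unknown state.

As the second step, we minimize the sum of these costs.
We prove that $\delta_n$ is bounded, or has order $\log n$, or has order $n^{2/3}$, or has order $n^{1/k}$ for an integer $k\ge2$.
We give a criterion for each case, a lower bound for all adaptive estimators, and a matching estimator.
All cases occur.
For example, the orders $n^{1/3},n^{1/4},\ldots$ appear in phase estimation with an unknown dephasing rate.
The estimator attaining them tilts its last measurements away from the optimal basis on purpose, in order to cancel the effect of the noise observed so far.
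Relative entropy has order $n^{2/3}$, so the estimator of \cite{Hay} is better than every adaptive one for large $n$.

As the third step, we show that the divergence of $\delta_n$ is caused by the restriction on the measurement.
In all these models, a collective measurement makes $\delta_n$ bounded, and two qubits of memory already remove the order $n^{2/3}$.

The rest of the paper has the following structure.
Section \ref{S2} formulates the problem and derives the identity.
Section \ref{S3} states the classification, and Section \ref{S4} presents the estimators.
Section \ref{S5} realizes every order.
Section \ref{S6} treats quantum memory.
The appendices prove the theorems.

\section{Cram\'er--Rao type bound and its remainder}\label{S2}
Let $\rho_\theta$ be a real-analytic family of positive definite density matrices on $\mathbb C^d$, where $\theta$ ranges over an open subset of a Euclidean space.
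We assume that the directional derivative $\partial_u\rho_\theta$ is non-zero for $u\neq0$.
We estimate a real-analytic function $f(\theta)$ with non-vanishing gradient.
We often omit $\theta$, and we put $X\circ Y:=(XY+YX)/2$.

Let $J^S$ be the symmetric logarithmic derivative Fisher information matrix, and let $v:=(J^S)^{-1}\nabla f$.
The \emph{optimal observable} $L=L_\theta$ is the Hermitian solution of $\rho\circ(L-f)=\partial_v\rho$.
It satisfies
\begin{align}
\Tr\rho L=f,\qquad \Tr(\partial_u\rho)L=\partial_uf,\qquad \Tr\rho\,\partial_uL=0 \label{LU}
\end{align}
for all $u$, where the third relation follows from the first two.
The Cram\'er--Rao type bound is $V:=\Tr\rho(L-f)^2=\partial_vf$ \cite{SYH,TAD}.

An \emph{adaptive estimator} measures each copy once, in order, and outputs a function $\hat f$ of the outcomes.
The POVM $M_k$ for the $k$-th copy may depend on the earlier outcomes and on a random seed.
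Since refining a POVM loses nothing, we assume that every POVM has the form $|\phi\rangle\langle\phi|\mu(d\phi)$ with unit vectors $\phi$.
The measure $\mu$ has total mass $d$, and $\phi_k$ denotes the $k$-th outcome.

A \emph{smooth prior} is a probability density $\pi$ that is the square of a smooth function with compact support.
The symbol $\E$ averages over $\theta\sim\pi$ and over the outcomes.
Our target is
\begin{align}
\delta_n(\pi):=\inf\big\{n^2\,\E(\hat f-f(\theta))^2-n\,\E V(\theta)\big\},
\end{align}
where the infimum runs over all adaptive estimators. No unbiasedness is imposed.

For a unit vector $\phi$ and a POVM $M$, we define
\begin{align}
p(\phi,\theta):=\langle\phi|\rho|\phi\rangle,\quad
w(\phi,\theta):=\frac{\langle\phi|\rho\circ L|\phi\rangle}{p(\phi,\theta)},\quad
\ell_\theta(M):=\int\|\rho^{1/2}(L-w)\phi\|^2d\mu .
\end{align}
The number $w=f+\partial_v\log p$ minimizes the last integrand among real numbers \cite{Hall}.
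Expanding the square gives
\begin{align}
\int pw\,d\mu=f,\qquad \int p\,(w-f)^2d\mu=V-\ell_\theta(M). \label{mom}
\end{align}
Thus $\ell_\theta(M)$ is the Fisher information lost along $v$, i.e., the slack in the inequality of \cite{BC}.
For an adaptive estimator, we put
\begin{align}
F(\theta):=\sum_{k=1}^nw(\phi_k,\theta),\qquad
R:=\E\sum_{k=1}^n\ell_\theta(M_k),\qquad
Z:=\sqrt{\E(n\hat f-F(\theta))^2}.
\end{align}
The next lemma is the van Trees inequality \cite{GL} with its remainder kept.

\begin{lemma}\label{L1}
Let $s_\pi:=\dv(\pi v)/\pi$. Every adaptive estimator with finite MSE satisfies
\begin{align}
n^2\,\E(\hat f-f)^2-n\,\E V=R+\E(n\hat f-F-s_\pi)^2-\E s_\pi^2. \label{ID}
\end{align}
Hence the left-hand side lies between $R+Z^2/2-C$ and $R+2Z^2+C$, where $C=2\E s_\pi^2$.
\end{lemma}

\begin{proof}
The joint density of $\theta$ and the outcomes is $\mathsf P=\pi(\theta)\prod_kp(\phi_k,\theta)$, with respect to a measure that does not depend on $\theta$.
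Put $S:=\dv(\mathsf Pv)/\mathsf P=s_\pi+F-nf$.
Integration by parts gives $\E(\hat f-f)S=\E\,\partial_vf=\E V$.
For fixed $\theta$, $F-nf$ is a sum of martingale differences, so \eqref{mom} gives $\E S^2=\E s_\pi^2+n\E V-R$.
Expanding $\E(n(\hat f-f)-S)^2$, we obtain \eqref{ID}.
\end{proof}

\section{Classification of the finite-size effect}\label{S3}
Let $L_\theta=\sum_jl_j(\theta)P_j(\theta)$ be the spectral decomposition with distinct eigenvalues.
Where the number of eigenvalues is locally constant, $l_j$ and $P_j$ are analytic.
There we define
\begin{align}
N_\theta&:=\{u:\ P_j(\partial_u\rho)P_j=0\hbox{ for all }j\},\\
H_\theta(u,u')&:=\Tr(\partial_u\rho)(\partial_{u'}L),\qquad
dP(u):=(\partial_uP_j)_j .
\end{align}
The space $N_\theta$ consists of the directions that no refinement of the optimal measurement can detect.
The map $dP$ describes how this measurement rotates.
By \eqref{LU}, $H_\theta$ is symmetric and
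\begin{align}
f(\theta+h)-\Tr\rho_{\theta+h}L_\theta=\tfrac12H_\theta(h,h)+O(|h|^3). \label{Hess}
\end{align}
If $dP$ vanishes on $N$, then so does the quadratic form $H$.

We need one more invariant when $\dim N$ is constant and $dP$ vanishes on $N$ throughout an open set.
In this case, $N$ is the kernel of the differential of $\theta\mapsto(P_j,P_j\rho P_j)_j$.
The constant rank theorem gives analytic coordinates $\theta=(\psi,\nu)$ in which $N$ consists of the $\nu$-directions.
The matrices $P_j$ and $P_j\rho P_j$ depend only on $\psi$, and so does $f$ by \eqref{LU}.
The eigenvalues $l_j$ may still depend on $\nu$.
We put
\begin{align}
T_\theta(\nu'):=i\,[L_{\psi,\nu'},\ \rho_{\psi,\nu'}-\rho_{\psi,\nu}] .
\end{align}
Consider functionals $\cD=\sum_{1\le|\alpha|\le k}c_\alpha\,\partial^\alpha_{\nu'}|_{\nu'=\nu}$ with real coefficients.
We call $\cD$ an \emph{obstruction} of order at most $k$ when
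\begin{align}
\cD\,T_\theta(\nu')=0\qquad\hbox{and}\qquad\cD\,L_{\psi,\nu'}\neq0 .
\end{align}
The \emph{index} $\kappa(\theta)$ is the least order of an obstruction.
It is $\infty$ when there is none, in particular when $N=\{0\}$.
We have $\kappa\ge2$ because $[L,\partial_u\rho]\ne0$ for non-zero $u\in N$.

We call $\theta_0$ \emph{regular} when the following integers are constant on a neighborhood of $\theta_0$:
the number of distinct eigenvalues of $L$;
the codimension of $N$;
the ranks of $H|_N$, $dP$, and $dP|_N$;
and, if $dP|_N=0$, the ranks of $\cD\mapsto\cD T$ and $\cD\mapsto(\cD T,\cD L)$ for each $k$.

The regular points form an open dense set.
Indeed, each integer is bounded and lower semicontinuous where the preceding ones are constant, so it is constant near a point where it is maximal.
The last two ranks are non-decreasing in $k$ and uniformly bounded.
Maximizing such a rank over both $k$ and a given open set fixes it locally for all large $k$, and only finitely many $k$ remain.

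\begin{theorem}\label{T1}
Every regular point $\theta_0$ has a neighborhood $U$ such that, for every smooth prior $\pi$ supported in $U$, the quantity $\delta_n(\pi)$ behaves as follows when $n\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
\hline
Case & Condition at $\theta_0$ & $\delta_n(\pi)$\\
\hline
(i) & $H|_N\ne0$ & $\Theta(n^{2/3})$\\
(ii) & $H|_N=0$,\ $dP|_N\neq0$ & $\Theta(n^{1/2})$\\
(iii) & $dP|_N=0$,\ $\kappa<\infty$ & $\Theta(n^{1/(\kappa+1)})$\\
(iv) & $dP|_N=0$,\ $\kappa=\infty$,\ $dP\ne0$ & $\Theta(\log n)$\\
(v) & $dP=0$ & $O(1)$\\
\hline
\end{tabular}
\end{center}
Exactly one case applies. The estimators attaining these orders depend on $U$ but not on $\pi$.
\end{theorem}

The lower bounds are proved in Appendix \ref{AA}, and the upper bounds in Appendix \ref{AB}.
Since an average is at most a supremum, the lower bounds also hold for the worst case over $U$.

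The exponents can be understood as follows.
Losing $m$ copies locates the state along $N$ only up to $m^{-1/2}$.
The remaining uncertainty costs $n^2/m^2$ through the quadratic bias in case (i), $n/m$ through the wrong basis in case (ii), and $n/m^\kappa$ through the wrong outcome values in case (iii).
Balancing each cost with $m$ gives the first three rows.

With one parameter, $N=\{0\}$, so only cases (iv) and (v) occur.
For a non-degenerate $L$, we can also give the coefficient.

\begin{theorem}\label{T2}
Let $\theta$ be one-dimensional, let $f(\theta)=\theta$, and let $L_{\theta_0}$ have $d$ distinct eigenvalues. Put
\begin{align}
\gamma(\theta):=\min\big\{\Tr\rho_\theta(\partial_\theta L_\theta-A)^2:\ A=A^\dagger,\ [A,L_\theta]=0\big\}.
\end{align}
Then $\delta_n(\pi)/\log n\to\E[V\gamma]$ for every smooth prior supported sufficiently near $\theta_0$.
\end{theorem}

This theorem is proved in Appendix \ref{AC}.
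The quantity $\gamma$ can be viewed as the non-commutative part of the statistical curvature of \cite{Efr}.
The classical curvature wastes a bounded number of copies, whereas this part wastes $\gamma\log n$ copies.

\section{Estimators attaining the optimal orders}\label{S4}
We take $U$ to be a small closed ball around $\theta_0$, or a product of two such balls in the coordinates $(\psi,\nu)$.
We fix a finite rank-one POVM with vectors $e_y$.
We require that $e_y$ lies in the range of some $P_{j(y)}(\theta_0)$, and that the $|e_y\rangle\langle e_y|$ span all matrices commuting with $L_{\theta_0}$.
For a unitary $G$, let $M(G)$ be the POVM with vectors $Ge_y$.
We denote its outcome distribution by $q(G,\theta)=(q_y(G,\theta))_y$, and put $w_y(G,\theta):=w(Ge_y,\theta)$.

Let $G(\theta)$ be the unitary polar factor of $\sum_jP_j(\theta)P_j(\theta_0)$.
It conjugates $P_j(\theta_0)$ to $P_j(\theta)$. Hence
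\begin{align}
w_y(G(\theta),\theta)=l_{j(y)}(\theta),\qquad
\ker\partial_{\theta'}q(G(\theta),\theta')\big|_{\theta'=\theta}=N_\theta. \label{al}
\end{align}
\emph{Pre-estimation with $m$ copies} means measuring them by a fixed informationally complete POVM, and choosing $\tilde\theta\in U$ whose outcome distribution is closest to the observed frequencies.

\begin{protocol}[Cases (i) and (ii)]\label{P1}
Choose $m\asymp n^{2/3}$ in case (i) and $m\asymp n^{1/2}$ in case (ii), such that $n':=(n-m)/2$ is an integer.
\begin{description}
\item[Step 1.] Obtain $\tilde\theta$ by pre-estimation with $m$ copies.
\item[Step 2.] Measure $n'$ copies by $M(G(\tilde\theta))$, and obtain the frequencies $\bar q$.
In case (i), put $\hat\theta:=\tilde\theta$.
In case (ii), let $\hat\theta$ minimize $\sqrt m\,|\theta'-\tilde\theta|+m\,|q(G(\tilde\theta),\theta')-\bar q|$ over $\theta'\in U$.
\item[Step 3.] Measure $n'$ copies by $M(G(2\hat\theta-\tilde\theta))$.
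\item[Step 4.] Output $F(\hat\theta)/n$.
\end{description}
\end{protocol}

In the other cases, $G(\theta)=G(\psi)$, and $q_0(\psi):=q(G(\psi),\psi,\nu)$ does not depend on $\nu$.
By \eqref{al}, the matrix $\partial_\psi q(I,\theta)|_{\theta=\theta_0}$ is injective. We fix a left inverse $\Xi$.

Since no obstruction has order below $\kappa$, the number $\cD l_j$ is a linear function of $\cD T$ on the functionals of order below $\kappa$.
Therefore, there are Hermitian matrices $\Lambda_j(\theta)$ such that
\begin{align}
l_j(\psi,\nu')-l_j(\psi,\nu)=\Tr\Lambda_j(\theta)T_\theta(\nu')+O(|\nu'-\nu|^\kappa). \label{Lam}
\end{align}
The solutions of least norm are bounded on $U$ because the ranks are constant.
When $\kappa=\infty$, we determine $\Lambda_j$ at an order where the rank of $\cD\mapsto\cD T$ has stopped growing.
Then all Taylor coefficients of the two sides agree, and \eqref{Lam} holds without remainder by analyticity.
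When there is no $\nu$, we put $\Lambda_j=0$.

\begin{protocol}[Cases (iii) and (iv)]\label{P2}
Put $m=\lceil n^{1/(\kappa+1)}\rceil$ in case (iii) and $m=\lceil\log n\rceil$ in case (iv).
Let $K$ be the largest integer with $2^{K+2}\le n-m$.
\begin{description}
\item[Step 1.] Obtain $(\hat\psi,\hat\nu)$ by pre-estimation with $m$ copies.
\item[Step 2.] Run epochs of lengths $1,2,\ldots,2^{K-1}$, followed by one epoch that leaves $2^{K+1}-1$ copies.
In each epoch, measure by $M(G(\hat\psi))$ and obtain the frequencies $\bar q$.
Then replace $\hat\psi$ by the projection of $\hat\psi+\Xi(\bar q-q_0(\hat\psi))$ onto the $\psi$-ball.
\item[Step 3.] Freeze $\hat\theta=(\hat\psi,\hat\nu)$.
Write the unitary used for each copy after Step 1 as $G_k=e^{ib_k}G(\hat\psi)$, taking the Hermitian $b_k$ of least norm for the copies of Step 2.
With sums over those of these copies measured so far, maintain
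\begin{align}
\xi_y:=\sum_k\big(1_{\{y_k=y\}}-q_y(G_k,\hat\theta)\big),\qquad
X:=\sum_y\xi_y\Lambda_{j(y)}(\hat\theta)-\sum_kb_k .
\end{align}
Run epochs of lengths $t=2^K,2^{K-1},\ldots,1$.
In each epoch, use $b_k=X/t$, with the value of $X$ at the start of the epoch.
\item[Step 4.] Output $F(\hat\theta)/n$.
\end{description}
\end{protocol}

Step 2 is a stochastic approximation, whose logarithmic cost is familiar from classical adaptive design \cite{LR}.
Step 3 steers $X$ from order $\sqrt n$ down to order one.
As a result, $F$ becomes almost independent of the poorly known parameter $\nu$.

\section{Analysis of examples}\label{S5}
\paragraph{Relative entropy.}
Let $\sigma>0$, and let $f=D(\rho\|\sigma)$ on the set of all full-rank states $\rho\ne\sigma$.
Then $L=\log\rho-\log\sigma$, and $V$ is the relative varentropy \cite{TAD,Hay}.
The left-hand side of \eqref{Hess} is $D(\rho_{\theta+h}\|\rho_\theta)$, so $H$ is the Kubo--Mori metric, which is positive definite.
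Since $L$ is not a scalar, $N\neq\{0\}$.
Thus every regular point belongs to case (i), and the best adaptive MSE exceeds the bound by $\Theta(n^{-4/3})$.
This is larger than the excess $O(n^{-3/2}\log n)$ guaranteed in \cite{Hay}.

\paragraph{An expectation value under a known constraint.}
Let $d=3$ and $A=\operatorname{diag}(1,0,-1)$.
Let $B$ have zero diagonal and all other entries equal to one.
We estimate $f=\Tr\rho A$ in the model $\{\rho>0:\Tr\rho B=0\}$.
Then $L=A-\lambda B$ with $\lambda=\Tr\rho(A\circ B)/\Tr\rho B^2$, and $H$ vanishes identically.
At $\rho=I/3$, the direction $u=A\circ B$ belongs to $N$ and has $\partial_u\lambda>0$, so $dP(u)\ne0$.
Since $\dim N=5$ near $I/3$, all regular points near $I/3$ belong to case (ii).

\paragraph{Phase estimation with unknown dephasing.}
With the Pauli matrices, put $\sigma_\parallel=\sigma_1\cos\psi+\sigma_2\sin\psi$ and $\sigma_\perp=\partial_\psi\sigma_\parallel$.
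Suppose that a qubit arrives through one of $k$ labeled channels with different dephasing times:
\begin{align}
\rho_{\psi,\nu}=\bigoplus_{a=0}^{k-1}\frac{I+x_a\sigma_\parallel}{2k},\qquad x_a=\tfrac12e^{-a\nu},\qquad\nu>0,\qquad f=\psi. \label{ex}
\end{align}

\begin{proposition}
For $k\ge2$, the model \eqref{ex} has $dP|_N=0$ and $\kappa=k$ at every point.
Hence its order in Theorem \ref{T1} is $n^{1/(k+1)}$.
\end{proposition}

\begin{proof}
We have $L=\psi+\bigoplus_ax_a\sigma_\perp/J$ with $J=\sum_ax_a^2/k$.
Its eigenvalues are distinct, its eigenvectors depend only on $\psi$, and $N$ is the $\nu$-direction.
Put $h=\nu'-\nu$.
The $a$-th block of $T$ is a fixed non-zero matrix times $(e^{-2ah}-e^{-ah})/J(\nu')$.

The relation $\cD(g/J)=Q(-\partial_h)g|_{h=0}$ identifies $\cD$ with a polynomial $Q$ whose degree is the order of $\cD$.
The absence of a constant term in $\cD$ and the condition $\cD T=0$ read
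\begin{align}
\sum_ax_a^2Q(2a)=0,\qquad Q(2a)=Q(a)\quad(a=1,\ldots,k-1). \label{Q}
\end{align}
The condition $\cD L\ne0$ means that $Q(a)\neq0$ for some $a\in\{0,\ldots,k-1\}$.

If $\deg Q\le k-1$, then $Q(2z)-Q(z)$ has $k$ roots and vanishes.
So $Q$ is constant, and \eqref{Q} gives $Q=0$.
Among polynomials of degree at most $k$, the $k$ linear conditions \eqref{Q} have a non-zero solution.
If it vanished at $0,\ldots,k-1$, it would also vanish at $2k-2\ge k$ and would have $k+1$ roots.
Therefore, it is an obstruction.
\end{proof}

\paragraph{The last two cases.}
Consider the phase $\psi$ of one qubit $(I+\nu\sigma_\parallel)/2$ with unknown visibility $\nu\in(0,1)$.
Here $L=\psi+\sigma_\perp/\nu$.
Both $T$ and $L_{\psi,\nu'}-L_{\psi,\nu}$ are fixed non-zero matrices times $(\nu'-\nu)/\nu'$.
Thus $\kappa=\infty$, and this is case (iv).
A family of commuting states gives case (v).

\begin{remark}
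In case (i), the usual two-step method with $\sqrt n$ copies for pre-estimation has $R=O(\sqrt n)$.
Inequality \eqref{trade} in Appendix \ref{AA} then gives $Z^2\ge cn$.
So this allocation, which is quoted in \cite{Hay}, misses the bound even at the first order, whatever the final estimate is.
For qubit purity, the paper \cite{Bag} already found that its estimator needs more than $\sqrt n$ copies in the first step.
\end{remark}

\section{Analysis with quantum memory}\label{S6}
We now allow the estimator to keep quantum information between copies.

\begin{theorem}\label{T3}
Every point of the model has a neighborhood $U$ on which the following bounds hold uniformly in $\theta$.
\begin{enumerate}
\item[(a)] A collective measurement attains an MSE of at most $V/n+O(n^{-2})$.
\item[(b)] An MSE of at most $V/n+O(n^{-3/2})$ is attained when each copy interacts once with a two-qubit memory and is then measured on its own.
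\end{enumerate}
\end{theorem}

This theorem is proved in Appendix \ref{AD}. Here we describe the estimators.
Choose a smooth map $Y\mapsto\theta(Y)$ on Hermitian matrices near $\rho_{\theta_0}$ such that $\theta(\rho_\theta)=\theta$.
Let $g(Y)$ be $\Tr YL_{\theta(Y)}$ times a smooth cutoff equal to one near $\rho_{\theta_0}$.
By \eqref{LU},
\begin{align}
g(\rho_\theta)=f(\theta),\qquad\nabla g(\rho_\theta)=L_\theta\qquad(\theta\in U). \label{ext}
\end{align}
We write $A^{(t)}$ for the sum of a matrix $A$ over $t$ copies.
For (a), we write $g(Y)=\int e^{i\Tr AY}\hat g(A)\,dA$, where $A$ runs over Hermitian matrices.
We then measure the observable $\int e^{iA^{(n)}/n}\hat g(A)\,dA$, given by the Weyl functional calculus \cite{And}.

For (b), we obtain $\tilde\rho=\rho_{\tilde\theta}$ and $\tilde L=L_{\tilde\theta}$ by pre-estimation with $t=\lfloor\sqrt n\rfloor$ copies.
For traceless $\Delta$, we write $\frac12\nabla^2g(\tilde\rho)(\Delta,\Delta)=\sum_{a=1}^{d^2}\lambda_a(\Tr\Delta A_a)^2$ with bounded real $\lambda_a$ and bounded Hermitian $A_a$, shifted so that $\Tr\tilde\rho A_a=0$.
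We regard the memory as a spin $3/2$.
Let $|j\rangle$ be the eigenvectors of its component $\mathsf S_z$, and let $|\pm\rangle$ be the extreme eigenvectors of $\mathsf S_x$.
Put $c_0:=\int_0^\infty\sin^6(z/2)z^{-3}dz$.

\begin{protocol}[Two-qubit memory]\label{P3}
Divide the remaining copies into blocks of length $t$, discarding an incomplete block.
Apply Steps 1--3 to each block.
\begin{description}
\item[Step 1.] Draw $a$ uniformly, and draw $\epsilon>0$ with density $\varpi(\epsilon)=3(1+\epsilon)^{-4}$.
Prepare the memory in $|+\rangle$.
\item[Step 2.] For each copy, apply $\exp(-i\epsilon\,\mathsf S_z\otimes A_a/\sqrt t)$ and then measure $\tilde L$ on the copy.
\item[Step 3.] With $B_j:=e^{ij\epsilon A_a/\sqrt t}\tilde Le^{-ij\epsilon A_a/\sqrt t}-\tilde L$, measure the memory observable
\[
\omega|-\rangle\langle-|-t\sum_j(\Tr\tilde\rho B_j)|j\rangle\langle j|,\qquad
\omega:=\frac{d^2\lambda_a}{c_0\,\epsilon^3\varpi(\epsilon)} .
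\]
Let $Y$ be the sum of the $t+1$ outcomes of the block.
\item[Step 4.] Output the average over the blocks of $(Y-\sum_a\lambda_a\Tr\tilde\rho A_a^2)/t$.
\end{description}
\end{protocol}

The first term of the memory observable estimates the quadratic bias.
The second term subtracts the disturbance that the memory causes in the outcomes of $\tilde L$.

\begin{remark}
The paper \cite{Price} studies the cost of learning the measurement in sequential tests against the completely mixed state.
Its regret has order $\sqrt n$ for blocks of fixed length and order $\log n$ for collective measurements.
That criterion concerns the growth of a test statistic, not the MSE.
The form of Theorem \ref{T1} resembles the classification of finite partial monitoring games by their regret \cite{PM}, although we use no result of that theory.
\end{remark}

\section{Discussion}
We have determined the order of the finite-size effect of optimal adaptive estimation at regular points of real-analytic full-rank models.
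Models that behave identically at the first order split into infinitely many classes at the next order.
The growth is polynomial only when the optimal measurement is blind to some direction of the model.
Moreover, adaptive estimation has a bounded deficiency, as collective estimation does, exactly when the optimal eigenspaces do not move.

Several problems remain open.
Our constants depend on the dimension, and the upper bounds in Theorem \ref{T1} concern the prior average, not the worst case.
Singular points and states without full rank are not covered.
Finally, we do not know whether the order $\sqrt n$ in Theorem \ref{T3}(b) is optimal for a memory of fixed size.

\appendix
\section{Lower bounds: Proof of Theorem \ref{T1}}\label{AA}
\subsection{Preparation}
The constants $c,C>0$ and those in $O(\cdot)$ depend only on the model, $f$, $U$, and $\pi$.
We shrink $U$ when needed.
Since $\rho$ is uniformly positive, all $\theta$-derivatives of $w$ and $\log p$ are bounded uniformly in $\phi$.
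We write $\ell_k=\ell_\theta(M_k)$ and $\bar R=1+R$, and note that $\E\sum_k\sqrt{\ell_k}\le\sqrt{nR}$.
By Lemma \ref{L1}, it suffices to bound $R+Z^2$ from below.

For a unit vector $\phi$, let $j(\phi)$ maximize $\|P_j\phi\|$, and put $\beta:=\|(I-P_{j(\phi)})\phi\|$.
Every real number is at least half of the smallest gap away from all eigenvalues but one.
Together with the minimizing property of $w$, this gives
\begin{align}
c\int\beta^2d\mu\le\ell\le C\int\beta^2d\mu,\qquad w=l_{j(\phi)}+O(\beta). \label{A1}
\end{align}
Put $M^{j}:=\int_{j(\phi)=j}|\phi\rangle\langle\phi|d\mu$.
Since $P_j\phi=1_{\{j(\phi)=j\}}\phi+O(\beta)$ and $\int|\phi\rangle\langle\phi|d\mu=I$, we have
\begin{align}
M^j=P_j+O(\sqrt\ell),\qquad\int w\,|\phi\rangle\langle\phi|d\mu=L+O(\sqrt\ell). \label{A2}
\end{align}
Also,
\begin{align}
\langle\phi|A|\phi\rangle=O(\beta\|A\|)\qquad\hbox{if }P_jAP_j=0\hbox{ for all }j. \label{A3}
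\end{align}

For a smooth vector field $u$, let $S_{u,k}:=\dv(\pi u)/\pi+\sum_{i\le k}\partial_u\log p(\phi_i,\theta)$.
Its terms are orthogonal. By \eqref{A1} and \eqref{A3},
\begin{align}
\E S_{u,k}^2\le C(1+k)\ \hbox{ always},\qquad
\E S_{u,k}^2\le C\bar R\ \hbox{ if $u(\theta)\in N_\theta$ on }U. \label{A4}
\end{align}

\begin{lemma}\label{L2}
Let $\theta_s$ be the flow of a smooth vector field $u$ with values in $N$, started at the random point $\theta$.
For small $\varepsilon>0$ and $|s|\le\varepsilon/\sqrt{\bar R}$, we have
$\Pr\{|F(\theta_s)-n\hat f|>Z/\sqrt\varepsilon\}\le C\varepsilon$.
\end{lemma}

\begin{proof}
For $s=0$, this is Chebyshev's inequality.
Consider the joint density of $\theta_s$ and the outcomes.
By the group property of the flow, its $s$-derivative has $L^1$ norm $\|\dv(\mathsf Pu)\|_1=\E|S_{u,n}|\le C\sqrt{\bar R}$.
Hence replacing $\theta$ by $\theta_s$ changes the probability of any event by at most $C\varepsilon$.
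\end{proof}

\subsection{Cases (ii) and (iv)}
Let $\beta$ and $\beta'$ refer to two points $\theta,\theta'\in U$.
If $j(\phi)$ is the same at both points, then $\|(P_i(\theta)-P_i(\theta'))\phi\|\le\beta+\beta'$ for every $i$.
Otherwise $\beta+\beta'\ge1/2$, because $\|P_j(\theta)P_{j'}(\theta')\|\le1/2$ for $j\ne j'$ when $U$ is small.
In both cases, the norm is at most $2(\beta+\beta')$.
Squaring and integrating, we obtain
\begin{align}
\Tr(P_i(\theta)-P_i(\theta'))^2\le C(\ell_\theta(M)+\ell_{\theta'}(M)). \label{A5}
\end{align}

Choose an index $i$, a Hermitian matrix $A$, and a smooth vector field $u$ such that $\chi(\theta):=\Tr AP_i(\theta)$ satisfies $\partial_u\chi\ge1$ on $U$.
In case (ii), we choose $u$ with values in $N$.
Apply \eqref{A5} to $M_k$ and two independent samples from the posterior given the first $k-1$ outcomes and the seed.
With $\hat\chi$ the posterior mean, this gives $\E(\hat\chi-\chi)^2\le C\E\ell_k$.

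Integration by parts gives $\E(\hat\chi-\chi)S_{u,k-1}=\E\partial_u\chi\ge1$.
Therefore, $\E\ell_k\ge c/\E S_{u,k-1}^2$.
By \eqref{A4}, we get $R\ge c\log n$ in case (iv), and $R\ge cn/\bar R$ in case (ii).

\subsection{Case (i)}
We may assume $R\le n^{2/3}$.
Choose a smooth vector field $u$ with values in $N$ such that $|H(u,u)|\ge1$ on $U$.
Primes denote derivatives along its flow.
Differentiating $\int pw\,d\mu=f$ twice, we have
\begin{align}
\int pw''d\mu=f''-\int p''w\,d\mu-2\int p'w'd\mu
\stackrel{(a)}{=}f''-\Tr\rho''L+O(\sqrt\ell)
\stackrel{(b)}{=}H(u,u)+O(\sqrt\ell),
\end{align}
where $(a)$ follows from \eqref{A2} and \eqref{A3}, and $(b)$ from \eqref{Hess}.
The martingale part of $F''$ has bounded increments, so $\E|F''-nH(u,u)|\le C\sqrt{n\bar R}=o(n)$.
Also, $|F'''|\le Cn$.

Put $s=\varepsilon/\sqrt{\bar R}$ with a small fixed $\varepsilon$.
By Taylor's theorem, with probability tending to one,
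\[
|F(\theta_s)-2F(\theta)+F(\theta_{-s})|\ge ns^2/2 .
\]
By Lemma \ref{L2}, the left-hand side is at most $4Z/\sqrt\varepsilon$ with probability at least $1/2$. Hence, for large $n$,
\begin{align}
Z\ge cn/\bar R, \label{trade}
\end{align}
which implies $R+Z^2\ge cn^{2/3}$.

\subsection{Case (iii)}
We may assume $R\le n^{1/3}$.
Since the ranks are constant, we can choose an obstruction $\cD$ of order $\kappa$ that depends continuously on $\theta$ and satisfies $\Tr\rho(\cD L)^2\ge1$ on $U$.
We fix the true $\psi$, and regard all quantities as functions of $\nu'$.
The quantities $j(\phi)$, $\beta$, and $M^j$ do not depend on $\nu'$.
Since $(L-l_j)\phi=(L-l_j)(I-P_j)\phi$, and by \eqref{A3},
\begin{align}
w(\nu')=l_{j(\phi)}(\nu')+O(\beta),\qquad p(\nu')-p(\nu)=O(\beta). \label{A6}
\end{align}
Here and in \eqref{A7}, the error estimates also hold for all $\nu'$-derivatives.

First, we show that no choice of measurements makes $\cD F$ small.
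Using $\int p(\nu')w(\nu')d\mu=f$ and \eqref{A6}, we have
\[
\int p(\nu)w(\nu')d\mu=f+\Tr\Big[(\rho_\nu-\rho_{\nu'})\sum_jl_j(\nu')M^j\Big]+O(\ell).
\]
Only the blocks $P_a(\cdot)P_b$ with $a\neq b$ contribute to the trace.
For $j\notin\{a,b\}$, we have $P_aM^jP_b=O(\ell)$.
Since $\sum_jM^j=I$, this implies $P_aM^aP_b=-P_aM^bP_b+O(\ell)$.
Thus these blocks agree up to $O(\ell)$ with those of $[\Gamma,L_{\nu'}]$, where $\Gamma:=\sum_{a\ne b}P_aM^bP_b$. That is,
\begin{align}
\int p(\nu)w(\nu')d\mu=f+i\Tr\Gamma\,T_\theta(\nu')+O(\ell). \label{A7}
\end{align}
Since $\cD T=0$, the conditional mean of $\cD w(\phi_k)$ given $\theta$ and the past is $O(\ell_k)$.
By \eqref{A2} and \eqref{A6}, its conditional variance is $\Tr\rho(\cD L)^2+O(\sqrt{\ell_k})$.

So $\cD F$ is the sum of a term with $L^1$ norm $O(R)=o(\sqrt n)$ and a martingale with bounded increments.
The martingale has second moment at least $n-C\sqrt{nR}$ and fourth moment at most $Cn^2$.
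The Paley--Zygmund inequality gives a constant $c_1>0$ such that, for large $n$,
\begin{align}
\Pr\{|\cD F|\ge c_1\sqrt n\}\ge c_1. \label{A8}
\end{align}

Next, we bound $\cD F$ in terms of $Z$.
Let $n_j$ be the number of outcomes with $j(\phi_k)=j$.
By \eqref{A2}, $\E|n_j-n\Tr\rho P_j|\le C\sqrt{n\bar R}$.
Since $\sum_j(\Tr\rho P_j)l_j(\nu')=f$ does not depend on $\nu'$, \eqref{A6} gives
\[
\Omega:=\sup_{\nu'}\max_{|\alpha|=\kappa+1}|\partial^\alpha F(\nu')|
\le C\sum_j|n_j-n\Tr\rho P_j|+C\sum_k\beta(\phi_k).
\]
Hence $\E\Omega\le C\sqrt{n\bar R}$.
Fix a finite set of vectors $z$ on which no non-zero polynomial of degree at most $\kappa$ vanishes identically.
The values on this set control the coefficients of such a polynomial.
Applying this fact to the Taylor polynomial of $z\mapsto F(\nu+sz)-n\hat f$, we have, for small $s>0$,
\[
|\cD F|\le Cs^{-\kappa}\max_z|F(\nu+sz)-n\hat f|+Cs\,\Omega .
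\]
Put $s=\varepsilon/\sqrt{\bar R}$.
By Lemma \ref{L2} and Markov's inequality, the right-hand side is at most $Cs^{-\kappa}Z/\sqrt\varepsilon+c_1\sqrt n/2$, except with probability $O(\varepsilon)$.
We fix $\varepsilon$ so that this probability is below $c_1$, and compare with \eqref{A8}.
Then $Z^2\ge cn/\bar R^{\kappa}$, which implies $R+Z^2\ge cn^{1/(\kappa+1)}$.

In case (v), Lemma \ref{L1} gives $\delta_n(\pi)\ge-C$.

\section{Evaluation of the estimators: Proof of Theorem \ref{T1}}\label{AB}
We write $Y=O_*(r)$ when each moment of $|Y|/r$ is bounded uniformly in $n$, in $\theta\in U$, and in the epoch.
Such bounds multiply by H\"older's inequality, without any independence.
Our estimators have $n\hat f=F(\hat\theta)$.
By Lemma \ref{L1}, it suffices to show
\begin{align}
R=O(m),\qquad F(\hat\theta)-F(\theta)=O_*(\sqrt m). \label{goal}
\end{align}
The counts of $t$ independent outcomes deviate from their means by $O_*(\sqrt t)$.
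In particular, pre-estimation has error $O_*(r)$, where $r:=m^{-1/2}$.
Its copies contribute $O(m)$ to $R$, and $O_*(mr)$ to the difference of $F$ between two points at distance $O_*(r)$.
These contributions are consistent with \eqref{goal}, so we drop these copies from $F$ below.
By \eqref{A1}, we also have
\begin{align}
\ell_\theta(M(G))\le C\|G-G(\theta)\|^2. \label{B1}
\end{align}

\subsection{Protocol \ref{P1}}
In both cases, $h:=\hat\theta-\theta=O_*(r)$.
In case (ii), this follows by comparing the minimized function at $\hat\theta$ and at $\theta$, which also gives
\begin{align}
q(G(\tilde\theta),\hat\theta)-q(G(\tilde\theta),\theta)=O_*(r^2). \label{B2}
\end{align}
Steps 2 and 3 use the points $\theta_\pm:=\hat\theta\pm(\hat\theta-\tilde\theta)$.
Hence \eqref{B1} gives $R=O(m+nr^2)=O(m)$.

Fix one sign, and omit the argument $G(\theta_\pm)$.
Up to $O_*(\sqrt n\,r)$, the corresponding step contributes to $F(\hat\theta)-F(\theta)$ the product of $n'$ and
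\begin{align}
&\sum_yq_y(\theta)\big(w_y(\hat\theta)-w_y(\theta)\big)\notag\\
&\stackrel{(a)}{=}f(\hat\theta)-f(\theta)-\sum_y\big(q_y(\hat\theta)-q_y(\theta)\big)w_y(\hat\theta)\notag\\
&\stackrel{(b)}{=}f(\hat\theta)-f(\theta)-\Tr(\rho_{\hat\theta}-\rho_\theta)L_{\theta_\pm}+O_*(r)\,|q(\hat\theta)-q(\theta)|, \label{B3}
\end{align}
where $(a)$ follows from \eqref{mom}, and $(b)$ from \eqref{al}.
By \eqref{Hess}, this is $O_*(r^2)$.
In case (i), we have $nr^2\asymp\sqrt m$, so \eqref{goal} follows.

In case (ii), \eqref{B2} also holds with $\theta_+$ in place of $\theta_-=\tilde\theta$, since the change is $O(|\theta_+-\theta_-||h|)$.
So the last term of \eqref{B3} is $O_*(r^3)$ for both signs.
By \eqref{Hess}, the sum of \eqref{B3} over the two signs is $-H_{\tilde\theta}(h,h)+O_*(r^3)$, because the cross terms cancel.

The relations \eqref{al} and \eqref{B2}, with the constancy of $\dim N$, show that $h$ is within $O_*(r^2)$ of $N_{\tilde\theta}$.
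Since $H|_N=0$, we get $H_{\tilde\theta}(h,h)=O_*(r^3)$.
Finally, $nr^3\asymp\sqrt n\,r\asymp\sqrt m$, which proves \eqref{goal}.

\subsection{Protocol \ref{P2}}
\emph{Step 2.}
Given the past, the mean of $\bar q-q_0(\hat\psi)$ is $q(G(\hat\psi),\psi,\nu)-q(G(\hat\psi),\hat\psi,\nu)$.
When $U$ is small, its image under $\Xi$ is within $|\psi-\hat\psi|/2$ of $\psi-\hat\psi$.
Thus, after an epoch of length $t$, the error is at most half of the old error plus $O_*(t^{-1/2})$.
Since $1/2<1/\sqrt2$, induction shows that the error at the start of an epoch of length $t$ is $O_*(t^{-1/2})$.
The frozen value satisfies $\hat\psi-\psi=O_*(n^{-1/2})$.
In particular, $b_k=O_*(t^{-1/2})$ in these epochs.

\emph{Step 3.}
Since $q(G(\hat\psi),\hat\psi,\nu)$ does not depend on $\nu$, we have
\begin{align}
|q(G_k,\theta)-q(G_k,\hat\theta)|\le C|\psi-\hat\psi|+C\|b_k\|\,|\nu-\hat\nu|. \label{B4}
\end{align}
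This bound and the Taylor bounds below hold for all Hermitian $b_k$, because $b\mapsto e^{ib}$ has bounded derivatives.
By \eqref{B4}, an epoch with $b_k=O_*(t^{-1/2})$ changes $\xi$ by $O_*(\sqrt t)$.
Hence $X=O_*(\sqrt n)$ at the start of Step 3.

In an epoch of Step 3, the new terms $-b_k$ cancel the old value of $X$.
So \eqref{B4} gives
\[
\|X_{\rm new}\|\le C|\nu-\hat\nu|\,\|X_{\rm old}\|+O_*(\sqrt t)\le\tfrac12\|X_{\rm old}\|+O_*(\sqrt t)
\]
when $U$ is small.
By induction, $X=O_*(\sqrt t)$ at the start of the epoch of length $t$, and $X=O_*(1)$ at the end.

Therefore, in every epoch of both steps, $b_k$ and $G_k-G(\theta)$ are $O_*(t^{-1/2})$.
There are $O(\log n)$ epochs, so \eqref{B1} gives $R=O(m+\log n)=O(m)$.
Also, $\xi=O_*(\sqrt n)$ and, since $b_k$ is constant within an epoch,
\begin{align}
\sum_k\|b_k\|^2+\sum_y\Big\|\sum_k\big(1_{\{y_k=y\}}-q_y(G_k,\hat\theta)\big)b_k\Big\|=O_*(\log n). \label{B5}
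\end{align}

\emph{Dependence of $F$ on $\psi$.}
By \eqref{LU}, \eqref{mom}, and \eqref{A2}, we have $\int p\,\partial_uw\,d\mu=\partial_uf-\int(\partial_up)w\,d\mu=O(\sqrt\ell)$ for unit vectors $u$.
So an epoch of length $t$ contributes $O_*(\sqrt t)$ to $\nabla F(\theta)$, and $\nabla F(\theta)=O_*(\sqrt n)$.
Since the second derivatives of $F$ are $O(n)$, we obtain
\begin{align}
F(\hat\psi,\nu)-F(\psi,\nu)=O_*(1). \label{B6}
\end{align}

\emph{Dependence of $F$ on $\nu$.}
For $G=e^{ib}G(\hat\psi)$, put $z_y(b):=w_y(G,\hat\psi,\nu)-w_y(G,\hat\theta)$.
Its first two derivatives are $O(|\nu-\hat\nu|)$, and $z_y(0)=l_{j(y)}(\hat\psi,\nu)-l_{j(y)}(\hat\theta)$.
Since $f$ does not depend on $\nu$, \eqref{mom} gives
\begin{align}
\sum_yq_y(G,\hat\theta)z_y(b)
&=\sum_y\big(q_y(G,\hat\theta)-q_y(G,\hat\psi,\nu)\big)w_y(G,\hat\psi,\nu)\notag\\
&\stackrel{(a)}{=}\Tr(\rho_{\hat\theta}-\rho_{\hat\psi,\nu})\,i[b,L_{\hat\psi,\nu}]+O(\|b\|^2|\nu-\hat\nu|)\notag\\
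&=-\Tr b\,T_{\hat\theta}(\nu)+O(\|b\|^2|\nu-\hat\nu|), \label{B7}
\end{align}
where $(a)$ uses \eqref{al} and the vanishing of the difference of the probabilities at $b=0$.

We write $z_{y_k}(b_k)$ as the left-hand side of \eqref{B7} plus $\sum_y(1_{\{y_k=y\}}-q_y(G_k,\hat\theta))z_y(b_k)$, and expand the last $z_y$ to first order.
Summing over $k$ and using \eqref{B5}, we get
\begin{align*}
F(\hat\psi,\nu)-F(\hat\theta)
&=\sum_y\xi_yz_y(0)-\sum_k\Tr b_kT_{\hat\theta}(\nu)+O_*(r\log n)\\
&\stackrel{(b)}{=}\Tr X\,T_{\hat\theta}(\nu)+O_*(\sqrt n\,r^\kappa)+O_*(r\log n),
\end{align*}
where $(b)$ follows from \eqref{Lam}.
The middle term is absent when $\kappa=\infty$.
By the choice of $m$, all the terms are $O_*(\sqrt m)$.
Together with \eqref{B6}, this proves \eqref{goal}.

\subsection{Case (v)}
Here the $P_j$ are constant.
Put $\bar\rho:=\sum_jP_j\rho P_j$, which depends only on $\psi$, and $A:=L_{\psi,\nu}-L_{\psi,\nu'}$.
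By \eqref{LU}, $\Tr(\partial_u\bar\rho)A=0$ for all $u$.
The definition of $L$ gives $\bar\rho\circ A=\partial_u\bar\rho$ for $u=v(\psi,\nu)-v(\psi,\nu')$.
Thus $\Tr\bar\rho A^2=0$, and $L$ does not depend on $\nu$.
In particular, $\kappa=\infty$, so the five cases are mutually exclusive.

We measure all copies by $M(I)$, and choose $\hat\psi$ so that $q_0(\hat\psi)$ is closest to the frequencies.
Then $R=0$ and $\hat\psi-\psi=O_*(n^{-1/2})$.
Since $F$ does not depend on $\nu$, the argument for \eqref{B6} gives $Z=O(1)$.
This completes the proof of Theorem \ref{T1}.

\section{Coefficient of the logarithm: Proof of Theorem \ref{T2}}\label{AC}
Primes denote $\theta$-derivatives.
Put $\eta:=\rho^{1/2}(L-w)\phi$, so that $\ell=\int\|\eta\|^2d\mu$.
Suppose that $\phi$ is an eigenvector of $L_\theta$.
Then $\eta'=\rho^{1/2}(L'-w')\phi$.
Differentiating $\operatorname{Re}\langle\phi|(L-w)\rho|\phi\rangle=0$ shows that $w'$ minimizes the norm of this vector among real numbers.
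So the sum of $\|\eta'\|^2$ over an eigenbasis equals $\gamma$.
By \eqref{A1} and \eqref{A2}, every POVM then satisfies $\int\|\eta'\|^2d\mu=\gamma+O(\sqrt\ell)$. Therefore,
\begin{align}
\ell''=2\gamma+O(\sqrt\ell),\qquad(\ell')^2\le4\ell\,(\gamma+C\sqrt\ell). \label{C1}
\end{align}

For the lower bound, put $S:=\sum_{i<k}\partial_\theta\log p(\phi_i,\theta)$.
Given $\theta$, its second moment is at most $k/V$, and its fourth moment is at most $Ck^2$.
Integration by parts gives $\E[V\ell_k'(S+\pi'/\pi)]=-\E(V\ell_k')'$.
With \eqref{C1} and the Cauchy--Schwarz inequality, this yields
\[
\E[V\gamma]-C\sqrt{\E\ell_k}\le\sqrt{k\,\E\ell_k}\,\Big(\E[V\gamma]+C\sqrt{\E\ell_k}\Big)^{1/2}.
\]
Hence $k\,\E\ell_k\ge\E[V\gamma]-o(1)$ as $k\to\infty$, uniformly over estimators.
Summing over $k$ and using \eqref{ID}, we obtain the lower bound.

For the upper bound, let $U$ be a small closed interval and let $\hat\theta_0=\theta_0$.
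We measure $L_{\hat\theta_{k-1}}$ on the $k$-th copy, with outcome $y_k$.
Let $\hat\theta_k$ be the projection of $\hat\theta_{k-1}+(y_k-\hat\theta_{k-1})/k$ onto $U$, and put $h_k:=\hat\theta_k-\theta$.
By \eqref{Hess}, $y_k$ has conditional mean $\theta+O(h_{k-1}^2)$.
Its conditional variance is $V+O(|h_{k-1}|)$.

The projection does not increase the error.
Thus, when $U$ is small, the expectations for fixed $\theta$ satisfy
\[
\E_\theta h_k^2\le\Big(1-\frac3{2k}\Big)\E_\theta h_{k-1}^2+\frac C{k^2},\qquad
\E_\theta h_k^4\le\Big(1-\frac3k\Big)\E_\theta h_{k-1}^4+\frac{C\,\E_\theta h_{k-1}^2}{k^2}+\frac C{k^4}.
\]
These imply $\E_\theta h_k^4=O(k^{-2})$.
Expanding the square again, we get
\[
k^2\E_\theta h_k^2\le(k-1)^2\E_\theta h_{k-1}^2+V+O(k^{-1/2}),
\]
so $k\,\E_\theta h_k^2\le V+o(1)$ uniformly in $\theta$.
By \eqref{C1}, $\ell_k=\gamma h_{k-1}^2+O(|h_{k-1}|^3)$.
Hence $R\le(\E[V\gamma]+o(1))\log n$.

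We output $F(\hat\theta_n)/n$.
As in the derivation of \eqref{B6}, $F'(\theta)$ has $L^4$ norm $O(\sqrt n)$, so $Z=O(1)$.
Lemma \ref{L1} completes the proof.

\section{Quantum memory: Proof of Theorem \ref{T3}}\label{AD}
\subsection{Collective measurement}
We write $\langle\cdot\rangle$ for the expectation in $\rho^{\otimes n}$, and $\bar A:=A^{(n)}/n-\Tr\rho A$.
By \eqref{ext}, the measured observable equals $f+\bar L+W$, where
\[
W:=\int(e^{i\bar A}-1-i\bar A)\,e^{i\Tr\rho A}\hat g(A)\,dA .
\]
The independence of the copies gives $\langle\bar L^2\rangle=V/n$, $\langle\bar A^{2k}\rangle=O(\|A\|^{2k}n^{-k})$ for $k=2,3$, and $\langle\bar L\bar A^2\rangle=O(\|A\|^2n^{-2})$.
Since $\hat g$ decreases rapidly, the bound $|e^{ix}-1-ix|\le x^2/2$ gives $\langle W^2\rangle=O(n^{-2})$.
The bound $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ and the Cauchy--Schwarz inequality give $\langle\bar LW\rangle=O(n^{-2})$.
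This proves (a).

\subsection{Two-qubit memory}
We condition on the pre-estimate.
Put $\Delta:=\rho-\tilde\rho$ and $X_a:=A_a^{(t)}/\sqrt t$.
Given $(a,\epsilon)$, the variable $Y$ has the distribution of the observable $\tilde L^{(t)}+W_1+W_2$ in the state $|+\rangle\langle+|\otimes\rho^{\otimes t}$, where
\[
W_1:=\omega\,e^{i\epsilon\mathsf S_z\otimes X_a}|-\rangle\langle-|e^{-i\epsilon\mathsf S_z\otimes X_a},\qquad
W_2:=\sum_j|j\rangle\langle j|\otimes(B_j-\Tr\tilde\rho B_j)^{(t)} .
\]
Let $[W]$ be the operator $\langle+|W|+\rangle$ on the copies, averaged over $(a,\epsilon)$.
For spin $3/2$, we have $|\langle-|e^{-iz\mathsf S_z}|+\rangle|^2=\sin^6(z/2)$. Hence
\[
[W_1]=\sum_a\lambda_aX_a^2,\qquad
[W_1^2]\le C\sum_a\int_0^\infty\sin^6\Big(\frac{\epsilon X_a}2\Big)\frac{(1+\epsilon)^4}{\epsilon^6}d\epsilon\le C\sum_a(1+X_a^6).
\]
Since $\|B_j\|\le C\epsilon/\sqrt t$ and $\epsilon$ has a finite second moment, $[W_2^2]$ has expectation $O(1+t\|\Delta\|^2)$.
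The weights of $j$ in $|+\rangle$ are symmetric, so the terms linear in $\epsilon$ cancel in $[W_2]$.
That is, $[W_2]=(B-\Tr\tilde\rho B)^{(t)}$ for a matrix $B=O(1/t)$.

By \eqref{ext} and Taylor's theorem,
\begin{align*}
f&=\Tr\rho\tilde L+\sum_a\lambda_a(\Tr\rho A_a)^2+O(\|\Delta\|^3),\\
L-\tilde L&=2\sum_a\lambda_a(\Tr\rho A_a)A_a+(\hbox{a scalar})+O(\|\Delta\|^2).
\end{align*}
The first relation shows that the mean of $Y$ is
\begin{align}
tf+\sum_a\lambda_a\Tr\tilde\rho A_a^2+O(\|\Delta\|+t\|\Delta\|^3). \label{D1}
\end{align}
The symmetrized covariance of $\tilde L^{(t)}$ with $X_a^2$ is $2t(\Tr\rho A_a)\Cov_\rho(\tilde L,A_a)+O(1)$, and that with $[W_2]$ is $O(1)$.
So the second relation gives
\begin{align}
\Var Y&=t\Var_\rho\tilde L+2t\Cov_\rho(\tilde L,L-\tilde L)+O(1+t^3\|\Delta\|^6)\notag\\
&=tV-t\Var_\rho(L-\tilde L)+O(1+t^3\|\Delta\|^6). \label{D2}
\end{align}
The blocks are independent given the pre-estimate, and they contain $n-O(\sqrt n)$ copies.
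Since $\Delta=O_*(t^{-1/2})$, \eqref{D2} shows that the conditional variance of the output is on average at most $V/n+O(n^{-3/2})$.
By \eqref{D1}, its squared conditional bias is on average $O(t^{-3})=O(n^{-3/2})$.
This proves (b).

\begin{thebibliography}{99}
\bibitem{Nag} H. Nagaoka, On the parameter estimation problem for quantum statistical models, in \emph{Proc. 12th Symposium on Information Theory and Its Applications}, 577--582 (1989).
\bibitem{HM} M. Hayashi and K. Matsumoto, Statistical model with measurement degree of freedom and quantum physics, in \emph{Asymptotic Theory of Quantum Statistical Inference}, World Scientific (2005).
\bibitem{BG} O. E. Barndorff-Nielsen and R. D. Gill, Fisher information in quantum statistics, \emph{J. Phys. A} \textbf{33}, 4481 (2000).
\bibitem{Fuj} A. Fujiwara, Strong consistency and asymptotic efficiency for adaptive quantum estimation problems, \emph{J. Phys. A} \textbf{39}, 12489 (2006).
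\bibitem{SYH} J. Suzuki, Y. Yang, and M. Hayashi, Quantum state estimation with nuisance parameters, \emph{J. Phys. A} \textbf{53}, 453001 (2020).
\bibitem{Hay} M. Hayashi, Measuring quantum relative entropy with finite-size effect, \emph{Quantum} \textbf{9} (2025); arXiv:2406.17299.
\bibitem{HL} J. L. Hodges and E. L. Lehmann, Deficiency, \emph{Ann. Math. Statist.} \textbf{41}, 783 (1970).
\bibitem{Efr} B. Efron, Defining the curvature of a statistical problem (with applications to second order efficiency), \emph{Ann. Statist.} \textbf{3}, 1189 (1975).
\bibitem{NF} H. Nagaoka and A. Fujiwara, Autoparallelity of quantum statistical manifolds in the light of quantum estimation theory, arXiv:2307.03431.
\bibitem{Bag} E. Bagan, M. A. Ballester, R. Mu\~noz-Tapia, and O. Romero-Isart, Purity estimation with separable measurements, \emph{Phys. Rev. Lett.} \textbf{95}, 110504 (2005).
\bibitem{Ning} N. Ning, Constructive finite-sample collective quantum inference, arXiv:2611.36341.
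\bibitem{Du} S. Du, S. Liu, W. Li, L. Pezz\`e, A. Smerzi, and Q. He, Finite-shot sensitivity for moment estimation in quantum metrology, arXiv:2606.25920.
\bibitem{DWC} A. Dasgupta, N. A. Warsi, and P. Chatterjee, Cram\'er--Rao efficiency and concentration bounds for quantum U-statistics, arXiv:2609.08745.
\bibitem{TAD} M. Tsang, F. Albarelli, and A. Datta, Quantum semiparametric estimation, \emph{Phys. Rev. X} \textbf{10}, 031023 (2020).
\bibitem{Hall} M. J. W. Hall, Prior information: How to circumvent the standard joint-measurement uncertainty relation, \emph{Phys. Rev. A} \textbf{69}, 052113 (2004).
\bibitem{BC} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, \emph{Phys. Rev. Lett.} \textbf{72}, 3439 (1994).
\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} \textbf{1}, 59 (1995).
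\bibitem{LR} T. L. Lai and H. Robbins, Adaptive design and stochastic approximation, \emph{Ann. Statist.} \textbf{7}, 1196 (1979).
\bibitem{And} R. F. V. Anderson, The Weyl functional calculus, \emph{J. Funct. Anal.} \textbf{4}, 240 (1969).
\bibitem{Price} The price of learning how to measure in sequential quantum tests, arXiv:2612.47396.
\bibitem{PM} G. Bart\'ok, D. P. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari, Partial monitoring---classification, regret bounds, and algorithms, \emph{Math. Oper. Res.} \textbf{39}, 967 (2014).
\end{thebibliography}
\end{document}
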